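# Constant-Factor Distributed Kalman Filtering with One Exchange per Sample for Networks of Marginally Stable Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed state estimation for dynamically decoupled subsystems linked by pairwise measurements, where each node estimates only its own state. We assume nonsingular noise covariances, a bounded signal-to-noise ratio (SNR), and uniformly marginally stable subsystems whose undamped frequencies lie in a fixed finite set. For detectable networks, we give a filter that uses one exchange between neighbours per sample and whose error covariance is at most a constant times that of the centralized Kalman filter. The constant does not depend on the graph, its size or its observability margin. Message and memory sizes are logarithmic in the centralized error. If these sizes are unrestricted, the factor can be made $1+\epsilon$ with a number of exchanges that is again independent of the network. For identical subsystems, marginal stability is also necessary for such guarantees. For random-walk states with SNR at most $\gamma$, one exchange per sample and unrestricted messages, the best possible factor for steady-state one-step prediction is exactly $\pi/(2\arctan(2/\sqrt\gamma))$.

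## I. Introduction

In power grids, sensor networks and vehicle formations, each subsystem needs an estimate of its own state, while many measurements involve two subsystems. A centralized Kalman filter is optimal, but it needs every measurement at once. A distributed filter can move information only a few hops per sampling period. We ask how much accuracy this costs.

For static systems, Gaussian belief propagation (BP) returns the optimal estimate whenever it converges [2], [3]. Marelli, Sui, Fu and Xi-Ming Sun [1], following [4], analyzed its convergence and accuracy for vector states with self and joint measurements. They present their work as a step towards dynamic estimation. They suggest in [1, Remark 5] that a few iterations per sampling period should approximate the optimal filter, and leave this for future work.

For dynamic systems in which every node estimates the whole state, one exchange per sample gives stability under collective observability [5], and accurate fusion recovers the centralized estimate [6]. The storage at each node then grows with the global state.

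For dynamic large-scale systems, filters have been built from banded approximations [7], moving horizons [8] and repeated static estimation [9]. Optimal gains decay with distance for spatially invariant systems [10]. The closest guarantee we know on general graphs is that of Shin et al. [11] for the dual control problem. Under uniform stabilizability and detectability and a growth condition on the graph, truncating the optimal gain loses an amount that is exponentially small in the truncation radius. That result allows coupled dynamics, which ours do not. Finally, optimal design under a limit on the speed of information can be posed as a convex problem [12], [13], but this does not bound the resulting loss.

Decay estimates deteriorate as the observability margin shrinks. The margin does shrink with the network size in a basic case, namely relative measurements with few absolute references [17]. Local feedback is known to scale poorly in related control problems [18]. We are not aware of an earlier comparison with the Kalman filter that is uniform over such networks.

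We consider decoupled dynamics, nonsingular noise covariances and bounded SNR, and prove the following.

1. For uniformly marginally stable subsystems (Assumption 1), an explicit filter with one exchange per sample is within a constant factor of the Kalman filter on every detectable network. The bound is a matrix inequality, so it holds at every node and in every direction (Theorem 1).
2. Under the same assumption, and with unrestricted messages and memory, a fixed number of exchanges gives the factor $1+\epsilon$ on all networks (Theorem 2).
3. If a common transition matrix is not power bounded, no filter with a fixed number of exchanges achieves a constant factor, even on rings (Theorem 3). This includes the constant-velocity model.
4. For random walks, one exchange and unrestricted messages, we find the exact optimal factor for steady-state prediction (Theorem 4).

For identical subsystems, the goal suggested in [1] can therefore be met uniformly over networks exactly when the dynamics are marginally stable. It is not met by simply repeating the static estimator. We show that this can diverge even when every BP run converges.

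The proofs use several known ideas. The operator $Q$ below is the parallel projection of robust control [14]. Algorithm 1 is built from Polyak's heavy-ball iteration [15]. Polynomial acceleration without a spectral gap appears in gossip algorithms [16]. The lower bounds use the analogy between variance and electrical resistance [17], applied in space-time.

Section II gives preliminaries, and Section III states the problem and the algorithm. Sections IV and V prove the accuracy guarantees. Sections VI and VII establish their limits. Section VIII gives the BP example, and Section IX concludes. Technical lemmas are proved in the Appendix.

## II. Preliminaries on Gaussian Estimation

Matrix inequalities are in the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm.

Let $\xi$ be a standard Gaussian vector. Suppose that we observe $z=H\xi$ and wish to estimate $X\xi$. Let $\Pi$ be the orthogonal projector onto $\ker H$. The optimal estimate has error $X\Pi\xi$, with covariance $P=X\Pi X^T$.

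**Lemma 1.**

(a) Let $HD=I$ and $Q=DH$. Then $\ker Q=\ker H$, and every nonzero singular value of $Q$ is at least one. The estimate $XDz$ has error $\Phi\xi$, where $\Phi=X(I-Q)$, and
$$\Phi\Pi=X\Pi,\qquad \Phi\Phi^T\le\|I-Q\|^2P.$$

(b) Every complex vector $\xi_0$ with $H\xi_0=0$ satisfies $(X\xi_0)(X\xi_0)^*\le\|\xi_0\|^2P$.

*Proof.* Since $HQ=H$, the kernels agree and the range of $I-Q$ lies in $\ker H$. If $y\perp\ker H$, then $\|Qy\|^2=\|y\|^2+\|(I-Q)y\|^2\ge\|y\|^2$. Moreover $Q\Pi=0$ and $\Phi=X\Pi(I-Q)$, which gives (a). Part (b) follows from $\xi_0\xi_0^*\le\|\xi_0\|^2\Pi$. ∎

Part (a) lets us compare an estimator with the optimal one without computing $P$.

We write $u$ for the unit delay. A causal transfer function $G(u)=\sum_{k\ge0}G_ku^k$ acts on signals over times $0,\dots,t$ as a block triangular Toeplitz matrix, also denoted by $G$. This correspondence preserves products, and $\|G\|\le\sup_{|u|<1}\|G(u)\|$ for every $t$.

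## III. Problem Formulation

Let $\mathcal G$ be a finite undirected graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. For $t\ge0$,
$$
\begin{aligned}
x_i(t)&=A_ix_i(t-1)+w_i(t),\qquad x_i(-1)=0,\\
z_i(t)&=C_ix_i(t)+v_i(t),\\
z_{i,j}(t)&=C_{i,j}x_i(t)+C_{j,i}x_j(t)+v_{i,j}(t),\qquad j\in\mathcal N_i.
\end{aligned}
$$
These are the self and joint measurements of [1]. The joint measurement $z_{i,j}=z_{j,i}$ is taken by both end nodes. Self measurements may be absent.

The noises are independent, white, zero-mean and Gaussian, with positive definite covariances. After a local change of coordinates, all these covariances are identities. We work in those coordinates throughout. Stacking gives $x(t)=Ax(t-1)+w(t)$ and $z(t)=Cx(t)+v(t)$, with $A$ block diagonal.

**Assumption 1 (uniform marginal stability).** There are constants $a\ge1$ and $0<\vartheta<1$, and a finite subset $\mathcal U$ of the unit circle, such that the following holds for every $i$. Each eigenvalue of $A_i$ of modulus at least one is semisimple and belongs to $\mathcal U$. The spectral projectors $E_{i,\mu}$, taken to be zero if $\mu$ is not an eigenvalue, satisfy
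$$\|E_{i,\mu}\|\le a\quad(\mu\in\mathcal U),\qquad \Big\|A_i^k-\sum_{\mu\in\mathcal U}\mu^kE_{i,\mu}\Big\|\le a\vartheta^k\quad(k\ge0).$$

We enlarge $\mathcal U$, if necessary, so that it contains $1$ and is closed under conjugation.

**Assumption 2 (bounded SNR).** $\|C\|^2\le\gamma$, where $\gamma>0$.

**Remark 1.** Assumption 1 holds if the $A_i$ are drawn from a finite list of power-bounded matrices, that is, matrices with $\sup_k\|A_i^k\|<\infty$. It also holds for random walks with arbitrary process noise covariances. Assumption 2 follows from the local conditions $C_i^TC_i+2\sum_jC_{i,j}^TC_{i,j}\le\gamma I$. We impose no lower bound on the SNR and no condition on the graph.

The letter $K$ denotes constants that depend only on $(\mathcal U,a,\vartheta,\gamma)$. Its value may change between occurrences.

An ***$N$-exchange filter*** is one in which $\hat x_i(t)$ is a function of the measurements taken at time $t-k$ by nodes within $N(k+1)$ hops of $i$, for $k=0,\dots,t$. This is the information that $N$ exchanges per period can deliver if message sizes are unrestricted. The function may be nonlinear, time-varying and designed with full knowledge of the model.

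Let $\Sigma(t)$ be the second moment matrix of $x(t)-\hat x(t)$, and let
$$P(t)=\operatorname{Cov}\big(x(t)\mid z(0),\dots,z(t)\big),\qquad \bar P=\sup_t\|P(t)\|.$$
Thus $P(t)$ is the covariance of the centralized Kalman filter, and $\bar P<\infty$ exactly when $(A,C)$ is detectable. We denote the diagonal blocks by $\Sigma_i(t)$ and $P_i(t)$.

To define our filter, fix an integer $L\ge0$. Put $\nu=a\sqrt\gamma$, $\delta_l=2^{-l}$, $\rho_l=1-\delta_l$, and
$$
\ell_l(u)=\frac{\delta_l}{1-\rho_lu},\qquad
\beta_l=\begin{cases}\ell_l^2-\ell_{l+1}^2,&0\le l<L,\\ \ell_L^2,&l=L,\end{cases}\qquad
p_\mu(u)=\prod_{\lambda\in\mathcal U\setminus\{\mu\}}\frac{1-\lambda u}{1-\lambda\bar\mu}.
$$
We have $\sum_l\beta_l=1$. The $p_\mu$ are the Lagrange polynomials for the points $\bar\mu$, so $\sum_\mu p_\mu=1$.

---

**Algorithm 1: A distributed filter with one exchange per sample**

1) **Initialization:** Node $i$ sets $y_i^{\mu,l}(-1)=y_i^{\mu,l}(0)=0$ for all $\mu\in\mathcal U$ and $0\le l\le L$.

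2) **Main loop:** At time $t=0,1,\dots$, node $i$ does the following. Superscripts $(\mu,l)$ are omitted in 2.1 and 2.2.

2.1) For each $(\mu,l)$, it sends $C_{i,j}y_i(t)$ to every $j\in\mathcal N_i$.

2.2) For each $(\mu,l)$, it computes
$$
\begin{aligned}
\alpha_i(t)&=C_i^T\big(z_i(t)-C_iy_i(t)\big)+\sum_{j\in\mathcal N_i}C_{i,j}^T\big(z_{i,j}(t)-C_{i,j}y_i(t)-C_{j,i}y_j(t)\big),\\
y_i(t+1)&=\mu\big[(1+\rho_l)y_i(t)-\mu\rho_ly_i(t-1)+\nu^{-2}E_{i,\mu}E_{i,\mu}^*\alpha_i(t)\big].
\end{aligned}
$$

2.3) Using stable scalar filters started at rest, it outputs
$$\hat x_i=\sum_{\mu\in\mathcal U}\sum_{l=0}^Lp_\mu(u)\,\beta_l(\mu u)\,y_i^{\mu,l}.$$

---

**Remark 2.** Each $y^{\mu,l}$ is a heavy-ball iteration for the static problem of mode $\mu$, driven by the current data. Step 2.3 uses each iteration mainly in the frequency band that suits its momentum. A message consists of $|\mathcal U|(L+1)$ vectors of the size of the joint measurement. A node stores $O(L+1)$ vectors of the size of its own state. Apart from local matrices, it needs only $\mathcal U$, $\nu$ and $L$.

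Our lower bounds use the following form of Lemma 1(b). Let $\mathcal Z$ be a set of measurements taken up to time $t$. For a complex trajectory $\phi$ with $\phi(-1)=0$, define
$$\mathcal E_{\mathcal Z}(\phi)=\sum_{s=0}^t\|\phi(s)-A\phi(s-1)\|^2+\|C_{\mathcal Z}\phi\|^2,$$
where $C_{\mathcal Z}\phi$ lists the noise-free values of those measurements along $\phi$. Choose $\xi_0$ so that the process noise generates $\phi$ and the measurement noise cancels $C_{\mathcal Z}\phi$. Then
$$\phi(t)\phi(t)^*\le\mathcal E_{\mathcal Z}(\phi)\operatorname{Cov}(x(t)\mid\mathcal Z).\tag{1}$$

## IV. Accuracy Analysis for One Exchange per Sample

Let $\xi=(w,v)$. For a causal filter $\hat x=F(u)z$, define
$$
H(u)=\begin{bmatrix}C(I-uA)^{-1}&I\end{bmatrix},\qquad
D(u)=\begin{bmatrix}(I-uA)F(u)\\ I-CF(u)\end{bmatrix},\qquad Q=DH.
$$
Then $z=H\xi$ and $HD=I$. The signal $Dz$ is the noise that would explain the data if the true trajectory were $\hat x$. If $X\xi=x(t)$, then $XDz=\hat x(t)$. Lemma 1(a) therefore gives
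$$\Sigma(t)\le(1+\|Q\|)^2P(t).\tag{2}$$

We reduce the task of bounding $Q$ to a scalar problem. Put $E_\mu=\operatorname{diag}_i(E_{i,\mu})$ and $B_\mu=\nu^{-1}CE_\mu$, so that $\|B_\mu\|\le1$. Call
$$f(u,h)=\sum_{k\ge1}f_k(h)u^k$$
a *local symbol* if each $f_k$ is a real polynomial of degree less than $k$. It defines the filter
$$F(u)=\nu^{-1}\sum_{\mu\in\mathcal U}p_\mu(u)\,E_\mu\,f(\mu u,B_\mu^*B_\mu)\,B_\mu^*.\tag{3}$$
The coefficients of $F$ are real, because the terms for $\mu$ and $\bar\mu$ are conjugate. Each node can compute its block of $B_\mu^*z$, and multiplication by $B_\mu^*B_\mu$ takes one hop. Hence (3) is a 1-exchange filter. Define
$$g_1=1-hf,\qquad g_2=\frac{\sqrt h\,g_1}{1-u},\qquad g_3=\sqrt h\,(1-u)f.\tag{4}$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $b\ge1$. Suppose that, for every nonzero eigenvalue $h$ of every $B_\mu^*B_\mu$, the functions (4) are analytic and bounded by $b$ on $|u|<1$. Then $\|Q\|\le Kb$. If their $k$-th Taylor coefficients are also bounded by $b/(k+1)$, then $\|Q_k\|\le Kb/(k+1)$.

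*Proof.* See Appendix A. ∎

Let $d_l(u)=(1-u)(1-\rho_lu)$. Solving the recursion in step 2.2 gives
$$y^{\mu,l}=\nu^{-1}E_\mu\big(d_l(\mu u)I+\mu uB_\mu^*B_\mu\big)^{-1}\mu u\,B_\mu^*z.$$
So Algorithm 1 is the filter (3) with the local symbol
$$f(u,h)=\sum_{l=0}^L\beta_l(u)\frac{u}{d_l(u)+uh}.\tag{5}$$

**Lemma 3.** For the symbol (5) and $0<h\le1$, the functions (4) are analytic on the closed unit disc. They are bounded there by $b_0(1+2^{-L}/\sqrt h)$, where $b_0$ is an absolute constant.

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, on every detectable network and for every $L\ge0$, Algorithm 1 satisfies
$$\Sigma(t)\le K\,(1+2^{-L}\bar P)^2\,P(t)\qquad\text{for all }t\ge0.$$
In particular, its error is bounded for every $L$, and $\Sigma(t)\le4KP(t)$ whenever $2^L\ge\bar P$.

*Proof.* We first show that every nonzero singular value $s$ of $CE_\mu$ satisfies
$$1/s\le1+3\bar P.\tag{6}$$
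We may assume $s\le1$. Let $y$ be a corresponding unit right singular vector, and let $x=E_\mu y$. Since $y$ lies in the range of the projector $E_\mu^*$, we have $y^*x=1$. Hence $\|x\|\ge1$, $Ax=\mu x$ and $\|Cx\|=s$.

Take $m=\lceil1/s\rceil$, $t\ge m$, and
$$\phi(t-k)=\mu^{-k}\max(1-k/m,0)\,x.$$
When $\mathcal Z$ contains all measurements up to time $t$, we get $\mathcal E_{\mathcal Z}(\phi)\le\|x\|^2/m+ms^2\le3s\|x\|^2$. By (1), $\|P(t)\|\ge1/(3s)$, which proves (6).

The nonzero eigenvalues of $B_\mu^*B_\mu$ are the numbers $h=s^2/\nu^2$. Lemmas 2 and 3 and inequality (6) give $\|Q\|\le K(1+2^{-L}\bar P)$. The result follows from (2). ∎

## V. Accuracy Analysis for Several Exchanges per Sample

We now remove detectability and bring the factor close to one, allowing messages and memory to grow with time. We start from a symbol whose bounds are uniform in $h$.

**Lemma 4.** There is a local symbol such that, for all $0<h\le1$, the functions (4) are analytic and bounded by $2$ on $|u|<1$. Their $k$-th Taylor coefficients are bounded by $b_1/(k+1)$, where $b_1$ is an absolute constant.

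*Proof.* See Appendix C. ∎

**Theorem 2.** Consider any network satisfying Assumptions 1 and 2, detectable or not, with no restriction on message or memory size.

(a) There is a linear 1-exchange filter with $\Sigma(t)\le KP(t)$ for all $t$.

(b) For every $\epsilon>0$, there is a linear $N$-exchange filter with $\Sigma(t)\le(1+\epsilon)P(t)$ for all $t$, where $N$ depends only on $(\epsilon,\mathcal U,a,\vartheta,\gamma)$.

*Proof.* Use (3) with the symbol of Lemma 4. By Lemma 2 there is a constant $q\ge1$, depending only on $(\mathcal U,a,\vartheta,\gamma)$, such that
$$\|Q\|\le q,\qquad \|Q_k\|\le q/(k+1).$$
Part (a) follows from (2).

For (b), the idea is to approximate $\Pi$ by a polynomial in $Q^TQ$. The transpose $Q^T$ does not respect the communication constraint, so we first truncate it.

*Step 1: admissible matrices.* Assign each joint measurement, and its noise, to one of its end nodes. Say that a matrix has *range* $r$ if it couples only coordinates at most $r$ hops apart. Then $F_k$, $D_k$ and $Q_k$ have ranges $k$, $k+1$ and $k+2$, respectively.

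Fix $t$, and index time $s$ by its *age* $t-s+1\ge1$. For $\Lambda\ge1$, call a block matrix $(Y_{k,k'})$, indexed by ages, *$\Lambda$-admissible* if

- $Y_{k,k'}=0$ whenever $k>\Lambda k'$, and
- $Y_{k,k'}$ has range $\Lambda k'$.

Sums of $\Lambda$-admissible matrices are $\Lambda$-admissible. If $Y$ is $\Lambda_1$-admissible and $Y'$ is $\Lambda_2$-admissible, then $YY'$ is $2\Lambda_1\Lambda_2$-admissible. Indeed, a nonzero term $Y_{k,j}Y'_{j,k'}$ has $j\le\Lambda_2k'$ and $k\le\Lambda_1j$, and its range is $\Lambda_1j+\Lambda_2k'$.

We have $Q_{k,k'}=Q_{k'-k}$ for $k'\ge k$, and zero otherwise. So $Q$ is 2-admissible, and likewise $D$. The same holds for $X$ and for $\Phi=X-XQ$, viewed as block rows of age one. Moreover, if $Y$ is an $N$-admissible block row, then $Yz$ uses only the information available to an $N$-exchange filter.

*Step 2: truncation.* For an integer $\Lambda\ge2$, let $\tilde Q$ retain only the blocks of $Q$ with $k'\le\Lambda k$. Then $\tilde Q^T$ is $2\Lambda$-admissible.

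Each discarded block has norm at most $2q/k'$. Also,
$$\sum_{k'>\Lambda k}\frac{1}{k'}\frac1{\sqrt{k'}}\le\frac{2}{\sqrt{\Lambda k}},\qquad \sum_{k<k'/\Lambda}\frac1{k'}\frac1{\sqrt k}\le\frac2{\sqrt{\Lambda k'}}.$$
The Schur test with weights $k^{-1/2}$ gives $\|Q-\tilde Q\|\le4q/\sqrt\Lambda$.

*Step 3: the corrected estimate.* Put $Z=I-q^{-2}\tilde Q^TQ$ and
$$\hat x'(t)=XDz+q^{-2}\,\Phi\sum_{j=0}^{m-1}Z^j\tilde Q^TDz.$$
By Steps 1 and 2, this defines an $N$-exchange filter, with $N$ depending only on $m$ and $\Lambda$. Since $Dz=Q\xi$, the sum telescopes and the error is $\Phi Z^m\xi$.

By Lemma 1(a), $\|(I-q^{-2}Q^TQ)^m-\Pi\|\le(1-q^{-2})^m$. The matrix $I-q^{-2}Q^TQ$ is a contraction and differs from $Z$ by at most $4/\sqrt\Lambda$ in norm. Therefore
$$\|Z^m-\Pi\|\le\eta:=(1-q^{-2})^m+(1+4/\sqrt\Lambda)^m-1.$$
Because $Q\Pi=0$, we have $(Z^m-\Pi)\Pi=0$. Hence
$$Z^m(Z^m)^T=\Pi+(Z^m-\Pi)(Z^m-\Pi)^T\le\Pi+\eta^2I.$$
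By Lemma 1(a), the error covariance is at most
$$X\Pi X^T+\eta^2\Phi\Phi^T\le\big(1+\eta^2(1+q)^2\big)P(t).$$
Choose first $m$ and then $\Lambda$ so that $\eta^2(1+q)^2\le\epsilon$. These choices depend only on $q$ and $\epsilon$. ∎

## VI. Necessity of Marginal Stability

Both lower bounds use a ring of $M$ nodes, with a common $n\times n$ matrix $A_i=A_0$ and
$$z_i=\sigma x_i+v_i,\qquad z_{i,i+1}=c(x_i-x_{i+1})+v_{i,i+1},\tag{7}$$
where $\sigma,c>0$. The ring is observable and has $\|C\|^2\le\sigma^2+4c^2$. It also satisfies the dominance condition [1, Assumption 1].

Label the nodes by their signed distance from an arbitrary node $0$. Let $\mathcal Z$ be the information available to node $0$ at time $t$ under $N$ exchanges. The measurements in $\mathcal Z$ from time $t-k$ involve only nodes with
$$|i|\le N(k+1)+1.\tag{8}$$

Let $\mathsf P(g)$ be the steady-state Kalman covariance of a single subsystem with measurement matrix $\sqrt g\,I$. The covariance $P(t)$ increases with $t$. Diagonalizing the ring Laplacian and using symmetry therefore gives
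$$P_0(t)\le\frac1M\sum_{j=0}^{M-1}\mathsf P\big(\sigma^2+4c^2\sin^2(\pi j/M)\big).\tag{9}$$

**Lemma 5.** We always have $\operatorname{tr}\mathsf P(g)\le n/g$. If $A_0$ has spectral radius at most one, then for every $\eta>0$ there is $K_\eta$ such that $\operatorname{tr}\mathsf P(g)\le\eta/g+K_\eta$ for all $g>0$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Suppose that $A_0$ is not power bounded. For all $\gamma>0$, $N\ge1$ and $\kappa>0$, there is a ring (7) with $\|C\|^2\le\gamma$ on which every $N$-exchange filter satisfies
$$\operatorname{tr}\Sigma_i(t)\ge\kappa\operatorname{tr}P_i(t)$$
at every node, for all sufficiently large $t$.

*Proof.* For a large integer $\tau$, let $\Gamma$ be the largest eigenvalue of $\sum_{k<\tau}A_0^k(A_0^k)^T$, with unit eigenvector $y$. Put $c^2=\gamma/8$ and $\sigma^2=1/(\tau\Gamma)$. Then $\|C\|^2\le\gamma$ for large $\tau$.

Let $t\ge\tau$. Drive one subsystem with the inputs $(A_0^k)^Ty/\sqrt\Gamma$ at times $t-k$, for $0\le k<\tau$. These have total energy one. The resulting trajectory $\chi$ vanishes up to time $t-\tau$, has squared norm at most $\Gamma$ up to time $t$, and ends at $\chi(t)=\sqrt\Gamma\,y$.

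Take $M>2N\tau+3$. Set $\phi_i=\chi$ for $|i|\le N\tau+1$, and $\phi_i=0$ otherwise. By (8), all joint measurements in $\mathcal Z$ vanish along $\phi$. Thus
$$\mathcal E_{\mathcal Z}(\phi)\le(2N\tau+3)(1+\sigma^2\tau\Gamma)\le10N\tau,$$
and (1) gives $\operatorname{tr}\Sigma_0(t)\ge\Gamma/(10N\tau)$.

As $M\to\infty$, the average of $(\sigma^2+4c^2\sin^2(\pi j/M))^{-1}$ tends to $1/(\sigma\sqrt{\sigma^2+4c^2})$. If $\operatorname{tr}\mathsf P(g)\le\eta/g+K_\eta$, then (9) gives $\operatorname{tr}P_0(t)\le\eta/(c\sigma)+K_\eta$ for large $M$. For large $\tau$ this is at most $2\eta/(c\sigma)$, so
$$\frac{\operatorname{tr}\Sigma_0(t)}{\operatorname{tr}P_0(t)}\ge\frac{c}{20N\eta}\sqrt{\frac{\Gamma}{\tau^3}}.$$

If the spectral radius of $A_0$ exceeds one, take $\eta=n$ and note that $\Gamma/\tau^3\to\infty$. Otherwise $A_0$ has a nontrivial Jordan block on the unit circle. Then $\|A_0^k\|$ grows at least linearly, so $\Gamma\ge n^{-1}\sum_{k<\tau}\|A_0^k\|^2\ge c'\tau^3$ for some $c'>0$. In this case Lemma 5 lets us take $\eta$ arbitrarily small. In both cases the ratio can be made larger than $\kappa$. ∎

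Theorems 2 and 3 give the following characterization.

**Corollary 1.** Fix $A_0$ and $\gamma>0$. Consider all detectable networks with $A_i=A_0$ and $\|C\|^2\le\gamma$. The following are equivalent.

1. $A_0$ is power bounded.
2. For some $N$ and $\kappa$, every such network has an $N$-exchange filter with $\Sigma(t)\le\kappa P(t)$ for all $t$.
3. Statement 2 holds with $N=1$.
4. For every $\kappa>1$, statement 2 holds for some $N$.

## VII. The Exact Accuracy Limit for Random Walks

Let $A=I$. The one-step prediction is then $\hat x(t)$, so the distributed and centralized prediction covariances are $\Sigma(t)+I$ and $P(t)+I$. Define
$$\kappa_N=\frac{\pi}{2\arctan(2N/\sqrt\gamma)}.$$

**Theorem 4.** Let $A=I$, with no restriction on message or memory size.

(a) Every detectable network with $\|C\|^2\le\gamma$ has a linear 1-exchange filter such that
$$\Sigma(t)+I\le\kappa_1\big(P(\infty)+I\big)\qquad\text{for all }t.$$

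(b) For every $N\ge1$ and $\kappa<\kappa_N$, there is a scalar ring (7) with $\|C\|^2\le\gamma$ on which every $N$-exchange filter satisfies $\Sigma_i(t)\ge\kappa(P_i(\infty)+1)$ at every node, for all sufficiently large $t$.

Hence $\kappa_1$ is the optimal worst-case factor for steady-state one-step prediction with one exchange.

*Proof.* (a) Let $J=C^TC$, so that $0<J\le\gamma I$. The scalar Riccati equation is $g\,\mathsf P(g)(\mathsf P(g)+1)=1$. Thus $P(\infty)=\mathsf P(J)$, where
$$\mathsf P(g)+\tfrac12=\sqrt{1/g+1/4}.\tag{10}$$

Put $\Omega=2/\sqrt\gamma$. Let $m(\omega)=1/((1+\omega^2)\arctan\Omega)$, which is a probability density on $[0,\Omega]$. With $T_k$ the Chebyshev polynomials, define
$$r_k(g)=\int_0^\Omega T_k(1-\omega^2g/2)\,m(\omega)\,d\omega,\qquad q_k(g)=\frac{r_k(g)-r_{k+1}(g)}{g}.$$
Since $r_k(0)=1$, each $q_k$ is a polynomial of degree at most $k$. Hence
$$\hat x(t)=\sum_{k=0}^tq_k(J)\,C^Tz(t-k)$$
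is a 1-exchange filter. As $r_0=1$, its error is
$$\sum_{k=0}^t\big[r_{k+1}(J)w(t-k)-q_k(J)C^Tv(t-k)\big].$$
Therefore $\Sigma(t)\le V(J)$, where
$$V(g)=\sum_{k\ge1}r_k(g)^2+\frac1g\sum_{k\ge0}\big(r_k(g)-r_{k+1}(g)\big)^2.$$

Fix $g\in(0,\gamma]$ and substitute $2\sin(\theta/2)=\omega\sqrt g$. Then $r_k(g)=\int_0^\pi\cos(k\theta)\varphi(\theta)\,d\theta$. Here $\varphi=m(\omega)\,d\omega/d\theta$ on the image of $[0,\Omega]$, and $\varphi=0$ elsewhere. Note that $d\omega/d\theta\le g^{-1/2}$. Parseval's identity for the even sequence $r_{|k|}$ gives
$$
2V(g)+1=\pi\int_0^\pi\Big(1+\frac{4\sin^2(\theta/2)}g\Big)\varphi^2\,d\theta
\le\frac\pi{\sqrt g}\int_0^\Omega(1+\omega^2)\,m^2\,d\omega=\frac{2\kappa_1}{\sqrt g}.
$$
By (10), $V+\frac12\le\kappa_1(\mathsf P+\frac12)$. Since $\kappa_1\ge1$, part (a) follows.

(b) Fix $c<\sqrt\gamma/2$, and let $\sigma=1/R$ for a large integer $R$. Implied constants below depend only on $c$ and $N$. By (10), $\mathsf P(g)\le g^{-1/2}$. For sufficiently large $M$, (9) then gives
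$$P_0(\infty)\le1+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{\sqrt{\sigma^2+4c^2\sin^2(\theta/2)}}=\frac{\log R}{\pi c}+O(1).\tag{11}$$

For the distributed filter, define
$$\varrho(i,k)=\sqrt{(k+1)^2+i^2/c^2},\qquad \psi(i,k)=\max\{\log(R/\varrho(i,k)),0\}.$$
Let $k_i$ be the least $k\ge0$ that satisfies (8). For $t\ge R$ and $M>2NR+3$, use the trajectory
$$\phi_i(t-k)=\psi(i,\max(k,k_i)).$$
Outside the region (8), it is constant in time and no measurement belongs to $\mathcal Z$. So only pairs $(i,k)$ satisfying (8), with $k<R$, contribute to $\mathcal E_{\mathcal Z}(\phi)$.

Truncation at zero does not increase differences. Taylor's formula for $\log\varrho$ therefore gives
$$\big(\psi(i,k)-\psi(i,k+1)\big)^2+c^2\big(\psi(i,k)-\psi(i+1,k)\big)^2\le\varrho(i,k)^{-2}+O\big((k+1)^{-3}\big).$$
Comparing with an integral, the sum of these bounds over the nodes in (8) is
$$\frac{2c\arctan(N/c)}{k+1}+O\big((k+1)^{-2}\big).$$
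The self measurements contribute $O\big(R^{-2}\sum_{k=1}^Rk\log^2(R/k)\big)=O(1)$. Hence
$$\mathcal E_{\mathcal Z}(\phi)\le2c\arctan(N/c)\log R+O(1).$$
Since $\phi_0(t)=\log R$, inequality (1) yields
$$\Sigma_0(t)\ge\frac{\log R}{2c\arctan(N/c)}-O(1).$$
Compare this with (11), taking $c$ close to $\sqrt\gamma/2$ and then $R$ large. ∎

**Remark 3.** The constant is a ratio of angles. On a long ring, the centralized filter sees a half-plane of space-time, while a node sees a wedge of opening $2\arctan(N/c)$. Part (a) shows that, for one exchange, no graph, state dimension or choice of measurement matrices is worse than this. For $\gamma=4$ the factor is exactly $2$.

**Remark 4.** We have $\kappa_N=1+\sqrt\gamma/(\pi N)+O(N^{-2})$. So the number of exchanges in Theorem 2(b) must be at least of order $1/\epsilon$. Exponential convergence of a static solver on each fixed network does not give a loss that is exponentially small in $N$ uniformly over networks.

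## VIII. An Example: Repeating the Static Estimator

The most direct dynamic version of [1] works as follows. At each time, every node treats its predicted mean and covariance as an extra self measurement. The network runs Gaussian BP to convergence, and each node propagates its resulting mean and covariance through its own dynamics.

**Example 1.** On a ring of any length $M\ge3$, take
$$A_i=\begin{bmatrix}0&4\\0&0\end{bmatrix},\qquad C_i=\begin{bmatrix}1&2\end{bmatrix},\qquad C_{i,i+1}=-C_{i+1,i}=\begin{bmatrix}0&8\end{bmatrix}.$$
Since $A_i^2=0$, the states have bounded covariance and Theorems 1 and 2 apply. With the prior included, each static problem satisfies [1, Assumption 1]. The graph has a single cycle, so every BP run converges [1, Theorem 3], and its limit means solve the static problem exactly [2], [3].

By symmetry, all nodes have the same predicted covariance $\operatorname{diag}(p,1)$, with $p=1$ initially. Eliminating the first state component leaves self information $\lambda=1+4/(p+1)\ge1$ on the second. The limiting message information $m$ satisfies
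$$m=\frac{64(\lambda+m)}{64+\lambda+m}.$$
So BP reports the variance $(\lambda+2m)^{-1}=(\lambda^2+256\lambda)^{-1/2}<1/16$ for the second component. It follows that $1\le p\le2$ at all times.

Now sum the static normal equations over the nodes. The joint measurements cancel, so the average estimate undergoes an ordinary Kalman update, whose gain has second component $2/(p+5)$. The network average $e(t)$ of the errors in the second component thus obeys
$$e(t)=-\frac{8}{p(t)+5}\,e(t-1)+\zeta(t),$$
where $\zeta(t)$ is independent of the past and has positive variance. The multiplier has modulus at least $8/7$. The actual error grows exponentially, while all reported covariances remain bounded.

## IX. Conclusion

For decoupled, uniformly marginally stable subsystems with nonsingular noise covariances and bounded SNR, one exchange per sample attains the centralized Kalman accuracy up to a constant factor on every graph. With unrestricted messages, a fixed number of exchanges attains any factor above one. For identical subsystems, marginal stability is necessary for these guarantees, and for random walks we found the exact one-exchange factor for prediction.

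We have not optimized the constant in Theorem 1. We also leave open whether Theorems 2(b) and 4(a) hold with messages of logarithmic size, and which coupled dynamics admit similar guarantees.

## Appendix

### A. Proof of Lemma 2

Using $AE_\mu=\mu E_\mu$ and $\sum_\mu p_\mu=1$, we obtain $D=\sum_\mu p_\mu D^\mu$, where
$$D^\mu(u)=\begin{bmatrix}\nu^{-1}E_\mu\,(1-\mu u)f(\mu u,B_\mu^*B_\mu)B_\mu^*\\ g_1(\mu u,B_\mu B_\mu^*)\end{bmatrix}.$$

By Assumption 1, the coefficients of $(I-uA)^{-1}-\sum_{\lambda\in\mathcal U} E_\lambda/(1-\lambda u)$ have norm at most $a\vartheta^k$. The polynomial $p_\mu$ cancels every pole with $\lambda\ne\mu$. Hence
$$p_\mu H=\frac{\nu\,p_\mu}{1-\mu u}\begin{bmatrix}B_\mu&0\end{bmatrix}+G^\mu(u),\qquad\|G^\mu_k\|\le K\vartheta^k,$$
and so
$$Q=\sum_\mu\Big(\nu\,p_\mu\begin{bmatrix}\dfrac{D^\mu B_\mu}{1-\mu u}&0\end{bmatrix}+D^\mu G^\mu\Big).$$

Take a singular value decomposition of $B_\mu$, and set aside the bounded left factor $\nu^{-1}E_\mu$. On a singular pair with value $\sqrt h>0$, the two blocks of $D^\mu$ act as $g_3$ and $g_1$. Those of $D^\mu B_\mu/(1-\mu u)$ act as $1-g_1$ and $g_2$. All are evaluated at $(\mu u,h)$. On the null spaces, the blocks are zero or the identity. This gives $\|Q\|\le Kb$.

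The singular vectors do not depend on $u$, so the scalar coefficient bounds carry over to $D^\mu$ and $D^\mu B_\mu/(1-\mu u)$. The convolution of $1/(k+1)$ with $\vartheta^k$ is at most $K/(k+1)$. This proves the second claim. ∎

### B. Proof of Lemma 3

The polynomial $d_l+uh=1-(1+\rho_l-h)u+\rho_lu^2$ has no zero in the closed disc, because $0\le\rho_l<1$ and $|1+\rho_l-h|<1+\rho_l$. Put $S_l=d_l/(d_l+uh)$. The functions (4) are the sums over $l$ of $\beta_l$ times
$$S_l,\qquad\frac{\sqrt h\,S_l}{1-u},\qquad\frac{(1-u)(1-S_l)}{\sqrt h},\tag{12}$$
respectively. They are analytic on the closed disc, so it suffices to bound them at $u=e^{\mathrm i\theta}$, $0<|\theta|\le\pi$. All constants implied by $\lesssim$ and $\asymp$ are absolute.

Let $e_0=|1-u|$ and $\tau_l=e_0/\delta_l$. From $|1-\rho_lu|^2=\delta_l^2+\rho_le_0^2$ we get
$$|\ell_l|\le1,\qquad|\ell_l|\asymp\frac1{1+\tau_l},\qquad|1-\ell_l|\le\tau_l,\qquad|d_l|\asymp e_0^2\,\frac{1+\tau_l}{\tau_l}.$$
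Consequently $|\beta_l|\lesssim\tau_l(1+\tau_l)^{-3}$ for $l<L$. This bound also holds for $l=L$ when $\tau_L\ge1$.

Next,
$$d_l/u=-(1+\rho_l)(1-\cos\theta)-\mathrm i\,\delta_l\sin\theta.$$
If $|\theta|\le2\pi/3$, the imaginary part gives $|d_l+uh|\ge\delta_le_0/2=|\ell_l||d_l|/2$. Otherwise $|d_l|\ge3/2$, and $|d_l+uh|\ge|d_l|/3$. In both cases
$$|S_l|,\ |1-S_l|\lesssim1+\tau_l.$$

Since $h|S_l|=|d_l||1-S_l|$, the last two expressions in (12) have moduli
$$\sqrt{|S_l||1-S_l|}\;\big(\sqrt{|d_l|}/e_0\big)^{\pm1}.$$
So all three expressions are $\lesssim(1+\tau_l)^{3/2}\tau_l^{-1/2}$. After multiplication by $\beta_l$, they are $\lesssim\tau_l^{1/2}(1+\tau_l)^{-3/2}$. As $\tau_{l+1}=2\tau_l$, these bounds have a sum that is at most an absolute constant.

It remains to treat $l=L$ with $\tau_L<1$. Here $|\beta_L|\le1$, and the first and third expressions in (12) are $\lesssim1$. The second has modulus
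$$\frac{|1-S_L|\,|d_L|}{e_0\sqrt h}\lesssim\frac{\delta_L}{\sqrt h}.$$
This completes the proof. ∎

### C. Proof of Lemma 4

Put $y=uh/(1-u)^2$ and
$$g_1=\frac2{1+\sqrt{1+4y}},\qquad f=\frac{u\,g_1^2}{(1-u)^2}.$$
Then $1-g_1=yg_1^2=hf$, in agreement with (4). Since $g_1$ is a real power series in $y$, its $k$-th coefficient in $u$ has degree at most $k$ in $h$. Thus $f$ is a local symbol.

On $|u|<1$, the Koebe function $u/(1-u)^2$ omits $(-\infty,-1/4]$. For $0<h\le1$ it follows that $1+4y$ omits $(-\infty,0]$. Its principal square root is therefore analytic with positive real part. This gives $|g_1|\le2$ and $|1-g_1|<1$. Direct substitution shows that
$$g_1=1-ug_2^2,\qquad g_3=u\,g_1g_2.\tag{13}$$
Schwarz's lemma applied to $1-g_1$ gives $|g_2|\le1$, and hence $|g_3|\le2$.

For the coefficients, write
$$g_2=\frac{2\sqrt h}{1-u+\sqrt{(1-u)^2+4uh}},$$
using the branch of the root that equals one at $u=0$. The denominator extends continuously to the closed disc and has modulus at least $2\sqrt h$. So $g_2$ is continuous there.

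By (4) and (13), $\sqrt h\,ug_2^2+(1-u)g_2-\sqrt h=0$. For $0\le\theta\le2\pi$, put $\chi(\theta)=-\mathrm ie^{\mathrm i\theta/2}g_2(e^{\mathrm i\theta})$. Then
$$\chi^2-2s\chi+1=0,\qquad|\chi|\le1,\qquad s=\sin(\theta/2)/\sqrt h.$$
On each of $[0,\pi]$ and $[\pi,2\pi]$, the parameter $s$ is monotone. Where $s<1$, we have $\chi=s\pm\mathrm i\sqrt{1-s^2}$, with a sign that is constant by continuity. Where $s\ge1$, we have $\chi=s-\sqrt{s^2-1}$. Hence $\chi$ has total variation at most $\pi+2$.

By (13), all three functions have total variation on the circle bounded by an absolute constant. Integration by parts now bounds their $k$-th coefficients by $b_1/(k+1)$. ∎

### D. Proof of Lemma 5

Using only the current measurement gives $\mathsf P(g)\le I/g$.

The matrix $g\mathsf P(g)$ is the steady-state covariance for process noise covariance $gI$ and measurement matrix $I$. As $g\downarrow0$, it decreases to a limit $X_0\ge0$ that satisfies
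$$X_0=Y(I+Y)^{-1},\qquad Y=A_0X_0A_0^T.$$
The matrices $X_0$ and $Y$ have a common range $\mathcal V$, and $A_0\mathcal V=\mathcal V$. If $\mathcal V\ne\{0\}$, taking determinants on $\mathcal V$ gives
$$\det(A_0|_{\mathcal V})^2=\det(I+Y|_{\mathcal V})>1.$$
This is impossible when the spectral radius is at most one, so $X_0=0$.

Hence there is $g_\eta>0$ such that $\operatorname{tr}\mathsf P(g)\le\eta/g$ for $g\le g_\eta$. For larger $g$, we have $\operatorname{tr}\mathsf P(g)\le n/g_\eta=:K_\eta$. ∎

## References

[1] D. Marelli, T. Sui, M. Fu and X. Sun, "Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation," arXiv:2004.01969, 2020.

[2] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, 2001.

[3] J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," *J. Machine Learning Research*, 18(172), 2018.

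[4] T. Sui, D. Marelli, M. Fu and R. Lu, "Accuracy analysis for distributed weighted least-squares estimation in finite steps and loopy networks," arXiv:1806.09104, 2018.

[5] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, 2014.

[6] D. Marelli, T. Sui and M. Fu, "Distributed Kalman estimation with decoupled local filters," arXiv:2009.05799, 2020.

[7] U. A. Khan and J. M. F. Moura, "Distributing the Kalman filter for large-scale systems," *IEEE Trans. Signal Processing*, 2008.

[8] A. Haber and M. Verhaegen, "Moving horizon estimation for large-scale interconnected systems," *IEEE Trans. Automatic Control*, 2013.

[9] Y. Sun, M. Fu, B. Wang, H. Zhang and D. Marelli, "Dynamic state estimation for power networks using distributed MAP technique," *Automatica*, 2016.

[10] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automatic Control*, 2002.

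[11] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control and Optimization*, 2023.

[12] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Systems & Control Letters*, 2005.

[13] Y.-S. Wang, N. Matni and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Automatic Control*, 2019.

[14] C. Foias, T. T. Georgiou and M. C. Smith, "Robust stability of feedback systems: A geometric approach using the gap metric," *SIAM J. Control and Optimization*, 1993.

[15] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, 1964.

[16] R. Berthier, F. Bach and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Mathematics of Data Science*, 2020.

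[17] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Systems Magazine*, 2007.

[18] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automatic Control*, 2012.
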